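\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{The tight convergence condition of the preconditioned PDHG method:
a short direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned primal-dual hybrid gradient (PrePDHG) method is a standard
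solver for convex-concave min-max problems. Ma, Cai, Jiang and Han proved that it
converges under a tight condition in which the classical constant $1$ is replaced
by $4/3$. They converted the method into an indefinite proximal alternating
direction method of multipliers (ADMM) and invoked a convergence theorem for the
latter. We give a short, self-contained proof of their theorem. It keeps the
quadratic form of the classical proximal point analysis, although this form may be
indefinite, and adds half of the squared primal step. Completing squares shows that
the sum decreases and that it controls the distance to a saddle point. The proof
needs no reformulation, matrix splitting, auxiliary parameter or function value,
and it also accommodates strong convexity of the dual function. Short proofs of
the tightness of the condition and of the sublinear rates of the KKT residual are
included.
\end{abstract}

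\section{Introduction}
The subject of this paper is the min-max problem
\begin{equation}\label{PD}\tag{PD}
\min_{x\in\Rbb^n}\max_{y\in\Rbb^m}\;\Lcal(x,y):=f(x)+\iprod{Kx}{y}-g^*(y).
\end{equation}
Here $K$ is a real $m\times n$ matrix, the functions $f$ and $g$ are proper, closed
and convex, and $g^*$ is the conjugate of $g$. Problem \eqref{PD} is the saddle
point form of $\min_x f(x)+g(Kx)$, a basic model in imaging
\cite{CP11,ZC08}. We assume throughout that it has a saddle point.

The primal-dual hybrid gradient (PDHG) method for \eqref{PD} goes back to Zhu and
Chan \cite{ZC08} and to Chambolle and Pock \cite{CP11}. Pock and Chambolle
\cite{PC11} introduced its preconditioned version.

\medskip
\noindent\fbox{\begin{minipage}{0.975\textwidth}
\textbf{PrePDHG procedure for \eqref{PD}:} Fix symmetric matrices
$M_1\in\Rbb^{n\times n}$ and $M_2\in\Rbb^{m\times m}$. Starting from any
$(x^0,y^0)$, compute
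\begin{equation}\label{alg}
\left\{\begin{aligned}
x^{k+1}&=\argmin_{x\in\Rbb^n}\;f(x)+\iprod{Kx}{y^k}+\tfrac12\|x-x^k\|_{M_1}^2,\\
y^{k+1}&=\argmin_{y\in\Rbb^m}\;g^*(y)-\iprod{K(2x^{k+1}-x^k)}{y}
          +\tfrac12\|y-y^k\|_{M_2}^2.
\end{aligned}\right.
\end{equation}
\end{minipage}}
\medskip

\noindent We write $\|a\|_A^2:=\iprod{a}{Aa}$ for every symmetric $A$, definite or
not. PDHG itself is the case $M_1=\tau^{-1}I_n$, $M_2=\sigma^{-1}I_m$.

The classical convergence condition is
\begin{equation}\label{M}
M:=\begin{pmatrix}M_1&-K^\tran\\-K&M_2\end{pmatrix}\succ0,
\end{equation}
which reads $\tau\sigma\|K\|^2<1$ for PDHG \cite{CP11,PC11}. He and Yuan
\cite{HY12} explained it by identifying PDHG with the proximal point algorithm in
the metric $M$. The range was later enlarged to $\tau\sigma\|K\|^2<4/3$, by He et
al.\ \cite{HMXY22} for linear $g^*$ and by Li and Yan \cite{LY22} and Jiang et al.\
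\cite{JZH22} for general $g^*$. As noted in \cite{LY22}, this range can also be
derived from the work of He et al.\ \cite{HMY20} on linearized ADMM. Further proofs
are contained in Banert et al.\ \cite{BUG23} and in Dai and Yan \cite{DY26}.

Strong convexity relaxes the condition in another way. Let $\Sigma_f\succeq0$ and
$\Sigma_{g^*}\succeq0$ be strong monotonicity matrices of $\partial f$ and
$\partial g^*$ in the sense of \eqref{mono} below. The zero matrix is always an
admissible choice. Put
\[
N_1:=M_1+\tfrac12\Sigma_f,\qquad N_2:=M_2+\tfrac12\Sigma_{g^*},
\]
and consider the condition
\begin{equation}\label{cond}
N_1\succ0,\qquad N_2\succ0,\qquad
\kappa:=\big\|N_2^{-1/2}KN_1^{-1/2}\big\|^2<\frac43 .
\end{equation}
Note that $M_1$ may be indefinite. Jiang et al.\ \cite{JCH21} obtained convergence
for $\kappa<1$. The main theorem of Ma et al.\ \cite[Theorem 3.1]{MCJH23} states
that PrePDHG converges to a saddle point under \eqref{cond} with $\Sigma_{g^*}=0$.
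Its proof passes to an indefinite proximal ADMM and rests on the convergence
theory of Gu et al.\ \cite{GJH22}.

In the enlarged range, $M$ need not define a metric, and the proofs in
\cite{BUG23,DY26,LY22,MCJH23} measure distances in other variables. We therefore
ask: \emph{can the classical proximal point argument be repaired so that it reaches
the tight condition?}

One additional term is enough. To see the idea, consider PDHG, rescaled so that
$\tau=\sigma=1$. Let $z^k=(x^k,y^k)$, let $z^\star$ be a saddle point, and write
$(v,e)=z^{k+1}-z^k$. The proximal point inequality, which holds whether or not $M$
is definite, and the nonexpansiveness of $\prox_f$ give
\[
\|z^k-z^\star\|_M^2-\|z^{k+1}-z^\star\|_M^2\ge\|(v,e)\|_M^2,
\qquad \|x^{k+2}-x^{k+1}\|\le\|v-K^\tran e\|.
\]
Hence $V_k=\|z^k-z^\star\|_M^2+\frac12\|x^{k+1}-x^k\|^2$ satisfies
\begin{equation}\label{idea}
\begin{aligned}
V_k-V_{k+1}&\ge\|(v,e)\|_M^2+\tfrac12\|v\|^2-\tfrac12\|v-K^\tran e\|^2\\
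&=\|v-\tfrac12K^\tran e\|^2+\|e\|^2-\tfrac34\|K^\tran e\|^2 .
\end{aligned}
\end{equation}
The last expression is positive definite in $(v,e)$ exactly when $\|K\|^2<4/3$.

Our contributions are the following. Firstly, we turn \eqref{idea} into a complete
proof of the theorem of Ma et al. The proof consists of Lemmas \ref{lem:elem},
\ref{lem:basic} and \ref{lem:V} and the usual subsequence argument. Allowing
$\Sigma_{g^*}\ne0$ costs nothing, so the result also contains the condition of
\cite{JCH21}. Secondly, we replace the two scalar counter-examples of \cite{MCJH23}
by a single construction, which works for all $K$ and all $N_1,N_2\succ0$ with
$\kappa\ge4/3$. Finally, we read off the rates of \cite{MCJH23} for the KKT
residual from the same estimates.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:conv} proves
convergence, tightness and the rates, in this order. Section \ref{sec:revisit}
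compares the argument with earlier proofs and records what it borrows from them,
and Section \ref{sec:end} concludes.

\section{Notations and Preliminaries}\label{sec:pre}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral
norm of a matrix. The matrix $M$ is the one in \eqref{M}, with no definiteness
assumed. The symmetric matrix $\Sigma_f\succeq0$ is any matrix such that
\begin{equation}\label{mono}
\iprod{\xi-\bar\xi}{x-\bar x}\ge\|x-\bar x\|_{\Sigma_f}^2
\qquad\text{whenever }\xi\in\partial f(x),\ \bar\xi\in\partial f(\bar x),
\end{equation}
and $\Sigma_{g^*}\succeq0$ satisfies the same inequality for $\partial g^*$. For
$z=(x,y)$, set
\[
F(z):=\big(\partial f(x)+K^\tran y\big)\times\big(\partial g^*(y)-Kx\big),
\qquad
\Sigma:=\begin{pmatrix}\Sigma_f&0\\0&\Sigma_{g^*}\end{pmatrix}.
\]
The saddle points of \eqref{PD} are the zeros of $F$. The graph of $F$ is closed,
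because the graphs of $\partial f$ and $\partial g^*$ are. Since the terms
containing $K$ cancel, \eqref{mono} gives
\begin{equation}\label{monoF}
\iprod{\zeta-\bar\zeta}{z-\bar z}\ge\|z-\bar z\|_\Sigma^2
\qquad\text{whenever }\zeta\in F(z),\ \bar\zeta\in F(\bar z).
\end{equation}

We recall why \eqref{alg} is well defined when $N_1,N_2\succ0$. For a proper closed
convex function, strong convexity is equivalent to strong monotonicity of the
subdifferential with the same modulus \cite[Exercise 12.59]{RW98}. Applied to
$f+\frac12\|\cdot\|^2$ in the inner product given by $I_n+\Sigma_f$, this shows
that $f-\frac12\|\cdot\|_{\Sigma_f}^2$ is convex. As
$M_1+\Sigma_f\succeq N_1\succ0$, the $x$-subproblem is strongly convex, and so is
the $y$-subproblem for the same reason. Thus one step maps $z=(x,y)$ to the unique
point $z_+=(x_+,y_+)$ with
\begin{equation}\label{opt}
M_1(x-x_+)-K^\tran y\in\partial f(x_+),\qquad
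M_2(y-y_+)+K(2x_+-x)\in\partial g^*(y_+).
\end{equation}
Following \cite{HY12}, we can write \eqref{opt} as
\begin{equation}\label{ppa}
M(z-z_+)\in F(z_+).
\end{equation}
In particular, $z^\star_+=z^\star$ for every saddle point $z^\star$.

The next inequality accounts for the factor $\frac12$ in $N_1$ and $N_2$.

\begin{lemma}\label{lem:elem}
Let $A$ and $S$ be symmetric matrices with $S\succeq0$. For all vectors $a$ and $b$,
\[
\|a\|_{A+S}^2-\|b\|_{A+S}^2\ge\|a-b\|_{A+\frac12S}^2
+2\big(\iprod{A(a-b)}{b}-\|b\|_S^2\big).
\]
\end{lemma}

\begin{proof}
The left side minus the right side equals $\frac12\|a+b\|_S^2$.
\end{proof}

\section{The Preconditioned PDHG and its Convergence}\label{sec:conv}

\subsection{Two Basic Inequalities}
We apply Lemma \ref{lem:elem} once to the whole step and once to its primal half.

\begin{lemma}\label{lem:basic}
Suppose $N_1,N_2\succ0$. Given two points $z$ and $\bar z$, write
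$(v,e)=z-\bar z$ and $u=x_+-\bar x_+$. Then
\begin{align}
\|z-\bar z\|_{M+\Sigma}^2-\|z_+-\bar z_+\|_{M+\Sigma}^2
&\ge\|(z-\bar z)-(z_+-\bar z_+)\|_{M+\frac12\Sigma}^2,\label{full}\\
\|v\|_{M_1+\Sigma_f}^2-\|u\|_{M_1+\Sigma_f}^2
&\ge\|v-u\|_{N_1}^2+2\iprod{Ku}{e}.\label{half}
\end{align}
\end{lemma}

\begin{proof}
Let $a=z-\bar z$ and $b=z_+-\bar z_+$. By \eqref{ppa} and \eqref{monoF}, we have
$\iprod{M(a-b)}{b}-\|b\|_\Sigma^2\ge0$, so Lemma \ref{lem:elem} gives \eqref{full}.
By the first inclusion in \eqref{opt} and \eqref{mono}, we have
$\iprod{M_1(v-u)}{u}-\|u\|_{\Sigma_f}^2\ge\iprod{Ku}{e}$, so Lemma \ref{lem:elem}
gives \eqref{half}.
\end{proof}

\subsection{Global Convergence}
Let $z^k=(x^k,y^k)$ be the iterates of \eqref{alg}. For a saddle point
$z^\star=(x^\star,y^\star)$, define
\begin{equation}\label{V}
V_k:=\|z^k-z^\star\|_{M+\Sigma}^2+\tfrac12\|x^{k+1}-x^k\|_{M_1+\Sigma_f}^2 .
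\end{equation}

\begin{lemma}\label{lem:V}
Under condition \eqref{cond}, there is $c>0$ such that, for every saddle point
$z^\star$ and every $k\ge0$,
\begin{equation}\label{key}
V_k-V_{k+1}\ge c\|z^{k+1}-z^k\|^2
\qquad\text{and}\qquad
V_k\ge c\|z^k-z^\star\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $e\in\Rbb^m$, put $w=N_1^{-1}K^\tran e$. Then
$\iprod{Ka}{e}=\iprod{a}{N_1w}$ for all $a\in\Rbb^n$, and
$\|w\|_{N_1}^2\le\kappa\|e\|_{N_2}^2$ by the definition of $\kappa$.

First let $(v,e)=z^{k+1}-z^k$ and $u=x^{k+2}-x^{k+1}$. Add \eqref{full} for the
pair $(z^k,z^\star)$ to one half of \eqref{half} for the pair $(z^{k+1},z^k)$:
\begin{align}
V_k-V_{k+1}
&\ge\|v\|_{N_1}^2-2\iprod{Kv}{e}+\|e\|_{N_2}^2
   +\tfrac12\|v-u\|_{N_1}^2+\iprod{Ku}{e}\notag\\
&=\|v-\tfrac12w\|_{N_1}^2+\tfrac12\|v-u-w\|_{N_1}^2
   +\big(\|e\|_{N_2}^2-\tfrac34\|w\|_{N_1}^2\big).\label{descent}
\end{align}

Next let $(v,e)=z^k-z^\star$ and $u=x^{k+1}-x^\star$. Use \eqref{half} for the pair
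$(z^k,z^\star)$, and then $M_1+\Sigma_f\succeq N_1$ and
$M_2+\Sigma_{g^*}\succeq N_2$:
\begin{align}
V_k&=\|v\|_{M_1+\Sigma_f}^2-2\iprod{Kv}{e}+\|e\|_{M_2+\Sigma_{g^*}}^2
   +\tfrac12\|v-u\|_{M_1+\Sigma_f}^2\notag\\
&\ge\|u\|_{N_1}^2+\tfrac32\|v-u\|_{N_1}^2-2\iprod{K(v-u)}{e}+\|e\|_{N_2}^2\notag\\
&=\|u\|_{N_1}^2+\tfrac32\|v-u-\tfrac23w\|_{N_1}^2
   +\big(\|e\|_{N_2}^2-\tfrac23\|w\|_{N_1}^2\big).\label{lower}
\end{align}

In both \eqref{descent} and \eqref{lower}, the term in parentheses is at least
$(1-\frac34\kappa)\|e\|_{N_2}^2$, and $1-\frac34\kappa>0$. So each right side is a
nonnegative quadratic form in $(u,v,e)$ whose coefficients do not depend on $k$ or
$z^\star$. If it vanishes, then $e=0$, hence $w=0$, and the two squares force
$u=v=0$. Both forms are therefore positive definite, which gives \eqref{key}.
\end{proof}

The case $\Sigma_{g^*}=0$ of the following theorem is \cite[Theorem 3.1]{MCJH23}.

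\begin{theorem}\label{thm:main}
Suppose that \eqref{PD} has a saddle point and that \eqref{cond} holds. Then, from
every starting point, the iterates $(x^k,y^k)$ of PrePDHG \eqref{alg} converge to a
saddle point of \eqref{PD}.
\end{theorem}

\begin{proof}
By \eqref{key}, $\{V_k\}$ is nonnegative and nonincreasing, $\{z^k\}$ is bounded,
and
\begin{equation}\label{sum}
\sum_{k\ge0}\|z^{k+1}-z^k\|^2\le V_0/c .
\end{equation}
Take a convergent subsequence $z^{k_j}\to z^\infty$. By \eqref{sum}, also
$z^{k_j+1}\to z^\infty$. Since $M(z^{k_j}-z^{k_j+1})\in F(z^{k_j+1})$ and the graph
of $F$ is closed, $0\in F(z^\infty)$. We may thus choose $z^\star=z^\infty$ in
\eqref{V}. For this choice $V_{k_j}\to0$, hence $V_k\to0$ by monotonicity. The
second inequality in \eqref{key} now yields $z^k\to z^\infty$.
\end{proof}

\subsection{Tightness of Condition (\ref{cond})}
Ma et al.\ \cite[Section 3.3]{MCJH23} used two scalar quadratic problems to show
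that neither $4/3$ nor $1/2$ can be increased. Bilinear examples also appear in
\cite{BUG23,LY22}. The following lemma carries their idea, an eigenvalue
$\mu\le-1$ of the iteration matrix, over to arbitrary data.

\begin{lemma}\label{lem:tight}
Let $K$, $M_1$, $M_2$, $\Sigma_f\succeq0$ and $\Sigma_{g^*}\succeq0$ be such that
$N_1,N_2\succ0$ and $\kappa\ge4/3$. Take $f=\frac12\|\cdot\|_{\Sigma_f}^2$ and
$g^*=\frac12\|\cdot\|_{\Sigma_{g^*}}^2$, so that $0$ is a saddle point. Then
PrePDHG fails to converge from some starting point.
\end{lemma}

\begin{proof}
For $s\in[\frac12,1]$, the matrices $A_s=M_1+s\Sigma_f$ and
$B_s=M_2+s\Sigma_{g^*}$ are positive definite. The continuous function
$(1-s^2)\|B_s^{-1/2}KA_s^{-1/2}\|^2$ equals $\frac34\kappa\ge1$ at $s=\frac12$ and
vanishes at $s=1$. Fix $s\in[\frac12,1)$ at which it equals $1$. Then there is
$x\ne0$ with $A_sx=(1-s^2)K^\tran B_s^{-1}Kx$. With $y=(1+s)B_s^{-1}Kx$, we get
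\[
A_sx=(1-s)K^\tran y,\qquad B_sy=(1+s)Kx .
\]
After division by $1-s$, these equations are \eqref{opt} for $z=(x,y)$ and
$z_+=\mu z$, where $\mu=-s/(1-s)\le-1$. The iteration is linear, so $z^0=z$ gives
$z^k=\mu^kz$, which does not converge.
\end{proof}

\subsection{Sublinear Convergence Rate}
As in \cite{MCJH23}, we measure accuracy by the KKT residual
\[
\Rcal(x,y):=\max\big\{\dist(0,\partial f(x)+K^\tran y),\
\dist(0,\partial g^*(y)-Kx)\big\}.
\]
The rates of \cite[Theorem 3.2]{MCJH23} follow from the estimates already proved.

\begin{corollary}
Let $r_k=\max\{\Rcal(x^k,y^k),\Rcal(x^k,y^{k-1})\}$. Under condition \eqref{cond},
we have $\min_{2\le k\le t}r_k=o(1/\sqrt t)$. If moreover $\kappa<1$, then
$r_t=o(1/\sqrt t)$.
\end{corollary}

\begin{proof}
Since $\|M_1\|\le\|M\|$ and $\|K\|\le\|M\|$, the inclusions \eqref{opt} and
\eqref{ppa} give
\begin{equation}\label{res}
r_k\le\|M\|\big(\|z^k-z^{k-1}\|+\|z^{k-1}-z^{k-2}\|\big),\qquad k\ge2 .
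\end{equation}
So $\sum_{k\ge2}r_k^2<\infty$ by \eqref{sum}. Every nonnegative summable sequence
$\{a_k\}$ satisfies $\frac t2\min_{k\le t}a_k\le\sum_{t/2<k\le t}a_k\to0$, which
proves the first claim. If $\kappa<1$, then
$M+\Sigma\succeq M+\frac12\Sigma\succ0$. By \eqref{full} for the pair
$(z^{k+1},z^k)$, the summable sequence $\|z^{k+1}-z^k\|_{M+\Sigma}^2$ is then
nonincreasing, hence $o(1/k)$. The second claim follows from \eqref{res}.
\end{proof}

\section{Revisit on the Existing Proofs}\label{sec:revisit}
The ingredients of Lemma \ref{lem:basic} are known. For $\Sigma=0$, inequality
\eqref{full} is the proximal point estimate of \cite{HY12}. The way
Lemma \ref{lem:elem} gains $\frac12\Sigma$ is used in \cite{GJH22}, and the
indefinite proximal point view of PrePDHG is taken in \cite{JCH21}. Comparing the
optimality conditions of two consecutive subproblems is a standard step for ADMM,
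and \cite{BUG23,DY26,GJH22,LY22} all use it. What is new, to our knowledge, is the
function \eqref{V}, together with the computations \eqref{descent} and
\eqref{lower}. We describe what they replace.

The proof of Ma et al.\ \cite{MCJH23} has three stages. A generalized Moreau
identity converts PrePDHG into a proximal ADMM with proximal matrix
$M_1-K^\tran M_2^{-1}K$. An eigenvalue decomposition splits this matrix into two
semidefinite parts, and a parameter is fitted to the smallest eigenvalue. The
convergence theorem of \cite{GJH22}, which contains the Lyapunov analysis, is then
applied. Section \ref{sec:conv} uses none of these stages.

Li and Yan \cite{LY22} analyze a three-operator scheme that is equivalent to PDHG
when its smooth term vanishes. Dai and Yan \cite[Section 5.3.2]{DY26} give a compact
form of this analysis. It bounds a cross term in two different ways and averages
the bounds. The bounds, the weights and the Lyapunov function involve auxiliary
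parameters $\theta\in(3/4,1]$ and $\varepsilon>0$, which are fitted to the
stepsizes even when there is no smooth term. In \eqref{descent}, two inequalities
are added with the fixed weights $1$ and $\frac12$, and the rest is an identity.

Banert et al.\ \cite{BUG23} work directly with PDHG. For the iteration considered
here, their Lyapunov function is
\begin{multline*}
\Lcal(x^{k+1},y^\star)-\Lcal(x^\star,y^\star)
+\frac1{2\tau}\|x^{k+1}-x^\star\|^2
+\frac1{2\sigma}\|y^k-y^\star+\sigma K(x^{k+1}-x^k)\|^2\\
+\frac1{2\tau}\|x^{k+1}-x^k\|^2-\frac{5\sigma}{16}\|K(x^{k+1}-x^k)\|^2 .
\end{multline*}
Its decrease is obtained from four subgradient inequalities and three successive
completions of squares, the last with coefficients that are rational functions of
$\tau\sigma\|K\|^2$. The counterpart of that calculation here is \eqref{idea}.

These works have other aims as well: \cite{DY26,LY22} allow a smooth term, and
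\cite{BUG23} allows Hilbert spaces and other extrapolation parameters. After a
change of variables, their statements give Theorem \ref{thm:main} for $\Sigma=0$.
They do not include the term $\frac12\Sigma_f$ or an indefinite $M_1$.

\begin{remark}
For linear $g^*$, it suffices to replace $M$ by another fixed positive definite
matrix; see \cite{HMXY22} and the short argument of Jiang
\cite[Proposition 4.2]{J26}. This cannot work for general $f$ and $g^*$. Let
$n=m=1$, $M_1=M_2=1$ and $1<K^2<4/3$. If $f$ is the indicator function of $\{0\}$
and $g^*=0$, one step maps $(1,0)$ to $(0,-K)$. If the two functions are exchanged,
one step maps $(0,-K)$ to $(K^2,0)$. The origin is a saddle point of both problems,
and $K^2>1$. Hence no norm depending only on $K$, $M_1$ and $M_2$ makes the distance
to every saddle point nonincreasing for all problems. The function \eqref{V} avoids
this obstruction because its second term depends on $f$ through $x^{k+1}$.
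\end{remark}

\section{Conclusions}\label{sec:end}
The proximal point analysis of PrePDHG extends to the tight condition \eqref{cond}
once half of the squared primal step is added to the usual quadratic form. The
factor $1/2$ in front of $\Sigma_f$ comes from the parallelogram law in
Lemma \ref{lem:elem}. The bound $4/3$ is the reciprocal of $\frac14+\frac12$, the
cost of completing the two squares in \eqref{descent}. By Lemma \ref{lem:tight},
this bound cannot be relaxed for any data with $N_1,N_2\succ0$.

\end{document}
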